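# How Many Bits Does It Take to Learn a Parity Together?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $k$ parties sees examples of one unknown parity function on $d$ bits, drawn from a distribution of its own. The parties want a single hypothesis with error $\alpha$ on the mixture of their distributions. Pooling a basis of the examples costs about $d^2$ bits. Balcan, Blum, Fine and Mansour (2012) showed that two parties need only $O(d)$ bits if each may keep its own hypothesis. They observed that their method breaks down with three parties, or when a center must learn.

We settle both cases. For $k\le d^2$ and $\alpha\le1/100$, the communication complexity is
$$\Theta\big(d\cdot\min\{d,\ k\log(k/\alpha)\}\big).$$
Below the cap of $d^2$, this is attained by an efficient one-round protocol, which can also be made differentially private. The lower bound allows randomization, unlimited interaction and arbitrary hypotheses. The same expression is the optimal memory of a continual learner that meets the $k$ distributions one after another. Both characterizations extend to linear functions over every finite field.

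## 1 Introduction

Training data is often divided among sites that see different parts of a population. A hypothesis learned at one site may be useless at another, even when a single rule labels all the data. The sites must therefore communicate, and one would like to know how much.

Balcan, Blum, Fine and Mansour [BBFM12] and Daumé et al. [DPSV12] posed this question in the PAC model. Their general protocols exchange a number of *examples* roughly proportional to the dimension of the concept class. Measured in *bits*, this can far exceed the length of the concept being learned.

**Distributed Learning of Parities.** Parity functions are the basic case of this gap. A parity on $\{0,1\}^d$ is described by $d$ bits, but $d$ examples take $d^2$ bits. Moreover, $\Omega(d^2)$ bits are needed if the hypothesis must itself be a parity [JP84, BBFM12].

For two parties, Balcan et al. found a way around this bound. Each party sends the other one consistent parity. It then predicts from its own examples inside their span, and uses the received parity elsewhere. The cost is $O(d)$ bits.

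This solution works because each party knows its own span, which takes order $d^2$ bits to describe. A center or a third party, holding two parities that disagree at a point, does not know which to believe. Balcan et al. point out both obstacles [BBFM12, Section 5], and handle a center only when the overall distribution of unlabeled examples is known. To our knowledge, the general problem has remained between $\Omega(d)$ and $O(d^2)$ bits, even for three parties and constant error.

### 1.1 Our Contributions

We consider linear functions on $\mathbb F_q^d$; parities are the case $q=2$. Put
$$\mathsf B=\min\{d^2\log q,\ \ kd\log(qk/\alpha)\}.$$
The following statements hold for all sufficiently large $d$, all $q$, all $2\le k\le d^2$ and all $0<\alpha\le1/100$. The hidden constants are absolute.

1. **A One-Round Learner.** There is an efficient protocol in which each party sends one message of $O(d\log(qk/\alpha))$ bits. The center obtains a hypothesis with error at most $\alpha$ on every party's distribution (Theorem 3.1). For parities, the messages can be made differentially private at the same asymptotic length (Theorem 3.4).

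2. **A Matching Lower Bound.** The communication complexity of learning at a center is $\Theta(\mathsf B)$, however many rounds are allowed. For $k\ge3$, the same is true when there is no center and each party keeps its own hypothesis (Corollary 4.2).

3. **Short Hypotheses Are Expensive.** Any protocol that communicates less than a small constant times $d^2\log q$ bits must use hypotheses that take $\Omega(kd\log(qk/\alpha))$ bits to describe (Theorem 4.1).

4. **The Memory of Continual Learning.** If the $k$ distributions are presented in sequence, the optimal number of bits to carry from one to the next is also $\Theta(\mathsf B)$ (Corollary 4.2).

#### 1.1.1 Implications

We state these for $q=2$.

**A third party changes the dependence on accuracy.** Two parties without a center need $O(d)$ bits for every $\alpha$. Three parties need $\Theta(d\min\{d,\log(1/\alpha)\})$ bits.

**Improper learning helps up to about $d/\log d$ parties.** At constant error, the cost is $o(d^2)$ exactly when $k=o(d/\log d)$. For larger $k$ it is optimal, up to a constant factor, to pool a basis and output a parity.

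**Interaction does not help below the cap.** The factor $\log k$ in our protocol comes from a union bound over parties that do not coordinate. The lower bound shows that coordination cannot remove it.

#### 1.1.2 Techniques

In our protocol each party sends several independent, uniformly random solutions of its linear system. These agree inside the span of its examples. At any other point they are independent and uniform. The center can therefore believe any party whose solutions agree.

For the lower bound, each party receives the uniform distribution on a large random subspace of labeled examples. We show that a learner of small cost cannot tell whether these subspaces come from one linear function or are unrelated. It must therefore fit unrelated subspaces as well.

A Fourier argument then shows that a short hypothesis can fit such subspaces only by fitting larger ones, of small codimension. These larger subspaces overlap and give conflicting labels. To keep the conflicts rare, their average codimension must be of order $\log_q(qk/\alpha)$, and each unit of codimension costs $\Omega(d\log q)$ bits.

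### 1.2 Related Work

Kane et al. [KLMY19] study distributed learning when an example has unit cost. Braverman et al. [BKMS21] give nearly tight bounds, in bits, for halfspaces and two parties. Steinhardt, Valiant and Wager [SVW16] study parity learning with few bits of communication per example. Chen, Papadimitriou and Peng [CPP22] construct a class whose continual learning needs memory linear in the number of tasks.

The two-party protocol of [BBFM12] rests on reliable learning in the sense of Rivest and Sloan [RS88]. Using disagreement among random consistent hypotheses to detect uncertainty is the idea of query by committee [SOS92]. Kasiviswanathan et al. [KLNRS11] use a uniformly random solution of a subsampled system to learn parities privately, and our private protocol calls their algorithm.

Proving lower bounds for improper learning by comparison with random labels is the method of Daniely, Linial and Shalev-Shwartz [DLS14]. Quadratic randomized communication bounds for rank problems appear in [SW12, LSWW14, SS24]. We need an average-case statement for many parties sharing a blackboard, and we prove it directly. The proof treats an acceptance probability as a polynomial in the size of a hidden subspace. Koiran, Nesme and Portier [KNP05] used this device for Simon's problem, and Sherstov and Storozhenko [SS24] use closely related polynomials for matrix rank.

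Our argument for continual learners adapts the truncation and moment method of Raz [Raz16, Raz17] and of Garg, Raz and Tal [GRT18]; see [GKR20] for distinguishing problems. In those works, examples arrive one at a time. Here each step reveals more than $0.9d$ independent equations at once. Finally, the passage to subspaces of small codimension resembles the "zoom-outs" of [KMS18], though our parameters permit an elementary proof.

## 2 Preliminaries

We write $\mathbb F=\mathbb F_q$, and $\log$ has base 2. For a subspace $Y$, its annihilator under $\langle u,z\rangle=\sum_ju_jz_j$ is $Y^\perp$. The notation $o(1)$ stands for a quantity that tends to $0$ as $d\to\infty$, uniformly in all other parameters.

### 2.1 Learning Models

An *instance* consists of a vector $w\in\mathbb F^d$ and distributions $\mathcal X_1,\dots,\mathcal X_k$ on $\mathbb F^d$. Party $i$ can draw examples $(x,\langle w,x\rangle)$ with $x\sim\mathcal X_i$. A *hypothesis* is any function $h:\mathbb F^d\to\mathbb F$. Its errors are
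$$\mathrm{err}_i(h)=\Pr_{x\sim\mathcal X_i}[h(x)\ne\langle w,x\rangle],\qquad \mathrm{err}(h)=\frac1k\sum_{i=1}^k\mathrm{err}_i(h).$$
An *$(\alpha,\beta)$-learner* achieves $\mathrm{err}(h)\le\alpha$ with probability at least $1-\beta$ on every instance.

**Definition 2.1 (Blackboard Learner).** The parties take turns writing bits on a board that all can read. The board and shared random coins determine who writes next and when the protocol stops. A center, which has no data, computes $h$ from the board and the shared coins. The *cost* is the maximum number of bits written.

**Definition 2.2 (Continual Learner).** The learner runs in $k$ stages. In stage $i$ it has the state left by stage $i-1$, access to party $i$'s examples, and unlimited workspace. Its random coins and the index $i$ are available for free. The hypothesis is computed from the state left by stage $k$. The *cost* is the number of bits in a state.

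In lower bounds, we let each party know its distribution of labeled examples exactly and use coins to sample from it. Once all coins are fixed, a learner is a deterministic function of these $k$ distributions.

**Definition 2.3 (Output Length).** A learner has *output length* at most $t$ if, for every fixing of the coins, it can output at most $2^t$ different hypotheses.

The output length is never more than the cost. We assume that bounds on both also hold on inputs consistent with no linear function. This can be enforced by stopping with a default output.

### 2.2 Subspaces and Characters

Let $R$ be a fixed $r$-dimensional subspace of a $D'$-dimensional space, and let $T$ be a uniformly random $j$-dimensional subspace of that space. Then
$$\Pr[R\subseteq T]=\prod_{i=0}^{r-1}\frac{q^j-q^i}{q^{D'}-q^i}\le q^{r(j-D')}.\tag{1}$$

Fix a nontrivial additive character $\omega$ of $\mathbb F$. Every $f:\mathbb F^D\to\mathbb C$ has an expansion $f(z)=\sum_u\hat f(u)\,\omega(\langle u,z\rangle)$, with $\sum_u|\hat f(u)|^2=\mathbb E|f|^2$. For every subspace $Y$,
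$$\mathbb E_{z\in Y}f(z)=\sum_{u\in Y^\perp}\hat f(u).\tag{2}$$
We use the same notation for functions of matrices, with the entrywise inner product.

## 3 A One-Round Learner

> **The voting protocol**, with parameters $N$ and $s$
>
> 1. Party $i$ draws $N$ labeled examples.
> 2. It picks $w_{i,1},\dots,w_{i,s}$ independently and uniformly among the vectors consistent with these examples, and sends them.
> 3. Call party $i$ *unanimous at $x$* if its votes $\langle w_{i,1},x\rangle,\dots,\langle w_{i,s},x\rangle$ are all equal. The center sets $h(x)$ to the vote of the first party that is unanimous at $x$, or to $0$ if there is none.

Step 2 is carried out by Gaussian elimination, and evaluating $h$ takes $O(ksd)$ field operations.

**Theorem 3.1.** *Let $s=1+\lceil\log_q\frac{4k^2}{\alpha\beta}\rceil$ and $N=\lceil\frac2\alpha(2d+8\ln\frac{2k}\beta)\rceil$. With probability at least $1-\beta$, we have $\mathrm{err}_i(h)\le\alpha$ for every $i$. Each message has $O(d\log\frac{qk}{\alpha\beta})$ bits.*

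We need a standard fact about spans.

**Claim 3.2.** *Draw $N$ points from a distribution $\mathcal X$ on $\mathbb F^d$, keep each independently with probability $p$, and let $K$ be the span of the kept points. If $p\gamma N\ge2d+8\ln(1/\beta')$, then $\mathcal X(\mathbb F^d\setminus K)\le\gamma$ with probability at least $1-\beta'$.*

*Proof.* While the mass outside the current span exceeds $\gamma$, each draw raises the dimension with probability at least $p\gamma$. After $d$ such increases no mass is left outside. So the failure probability is at most $\Pr[\mathrm{Bin}(N,p\gamma)<d]\le e^{-p\gamma N/8}$, by the Chernoff bound. ∎

*Proof of Theorem 3.1.* Let $K_i$ be the span of party $i$'s points. By Claim 3.2 with $p=1$, except with probability $\beta/2$, every $K_i$ has $\mathcal X_i$-mass at least $1-\alpha/2$.

Fix the examples. The vectors consistent with those of party $j$ form the coset $w+K_j^\perp$. If $x\in K_j$, all votes of party $j$ at $x$ are correct. If $x\notin K_j$, the functional $\langle\cdot,x\rangle$ is nonzero on $K_j^\perp$, so the votes are independent and uniform in $\mathbb F$.

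Call $x$ *bad* if some party is unanimous at $x$ with a wrong vote. Each fixed $x$ is bad with probability at most $kq^{1-s}$. By Markov's inequality and a union bound, the bad points have mass at most $\alpha/2$ under every $\mathcal X_i$, except with probability $2k^2q^{1-s}/\alpha\le\beta/2$.

If $x\in K_i$ is not bad, then some party is unanimous at $x$ and all unanimous parties are right. Hence $\mathrm{err}_i(h)\le\alpha$. A message has $sd\lceil\log q\rceil$ bits, which gives the stated length. ∎

*Remark (Pooling a basis).* Alternatively, the parties can speak in order, each writing only examples that are linearly independent of those already on the board. At most $d$ examples are written, so the cost is $O(d^2\log q+k)$. Any consistent linear function is then correct on every $K_i$.

Both protocols yield continual learners. One stores the messages of the voting protocol, and the other stores a basis in $O(d^2\log q)$ bits.

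### 3.1 A Private Version

An algorithm is *$\varepsilon$-differentially private* if replacing one example changes the probability of every set of outputs by a factor of at most $e^\varepsilon$. In this subsection $q=2$.

**Lemma 3.3 ([KLNRS11, Section 4]).** *For $0<\varepsilon\le1/2$, the following algorithm is $\varepsilon$-differentially private. With probability $1/2$, output $\perp$. Otherwise keep each example independently with probability $\varepsilon/4$, and output a uniformly random parity consistent with the kept examples, or $\perp$ if none exists.*

**Theorem 3.4.** *Let $0<\varepsilon\le1/2$ and $s=\lceil\log_{4/3}\frac{6k^2}{\alpha\beta}\rceil$. The accuracy and message length in Theorem 3.1 can be achieved in one round with $\varepsilon$-differentially private messages, using $O(s^2(d+s)/(\varepsilon\alpha))$ examples per party.*

*Proof.* Each party runs the algorithm of Lemma 3.3 on $s$ disjoint batches of $\lceil\frac{8s}{\varepsilon\alpha}(2d+8\ln\frac{3ks}\beta)\rceil$ examples, and sends the results. An example affects only one run, so the message is private. The center discards every $\perp$, ignores parties with no votes left, and proceeds as before.

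There are three ways to fail.

- Some party has no votes. This has probability at most $k2^{-s}\le\beta/3$.
- In some run, the span of the kept points misses more than $\alpha/(2s)$ of that party's distribution. By Claim 3.2 this has probability at most $\beta/3$.
- The bad points have mass more than $\alpha/2$ under some $\mathcal X_i$. At a fixed $x$, each run independently gives a correct vote with probability at least $1/4$. So $x$ is bad with probability at most $k(3/4)^s$, and this failure has probability at most $2k^2(3/4)^s/\alpha\le\beta/3$.

If none occurs, then $h$ is correct at every point that is not bad and lies in all the spans of party $i$. These points have $\mathcal X_i$-mass at least $1-\alpha$. ∎

## 4 The Lower Bound

**Theorem 4.1.** *There are constants $c>0$ and $d_0$ such that the following holds for all $q$, all $d\ge d_0$, all $2\le k\le2^{d/200}$ and all $0<\alpha\le1/50$. Every blackboard or continual $(\alpha,1/3)$-learner of cost at most $cd^2\log q$ has output length at least $ckd\log(qk/\alpha)$.*

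**Corollary 4.2.** *Let $d$ be sufficiently large, $2\le k\le d^2$ and $0<\alpha\le1/100$. The optimal cost of an $(\alpha,1/3)$-learner is $\Theta(\mathsf B)$, both in the blackboard model and in the continual model. For $k\ge3$, it is also $\Theta(\mathsf B)$ in the blackboard model without a center, where each party must output a hypothesis of its own with $\mathrm{err}\le\alpha$.*

*Proof.* The upper bounds are in Section 3. The first two lower bounds follow from Theorem 4.1, since output length is at most cost.

For the last, give party $k$ the point mass at $0$. A center can simulate this party, and its hypothesis has average error at most $\alpha k/(k-1)\le1/50$ on the other parties. Now apply Theorem 4.1 with $k-1$ parties. ∎

**Two Input Distributions.** For the rest of the paper, put
$$D=d+1,\qquad b=\lfloor D/144\rfloor,\qquad m=12b,\qquad n=D-m.$$
For large $d$ we have $k\le q^b$. We view a labeled example as a point of $\mathbb F^D$. Let $\Gamma_h=\{(x,h(x)):x\in\mathbb F^d\}$ be the graph of $h$. For a subspace $V\subseteq\mathbb F^D$, put $\mathrm{err}(h,V)=\Pr_{z\in V}[z\notin\Gamma_h]$.

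Party $i$ receives the uniform distribution on an $n$-dimensional subspace $V_i\subseteq\mathbb F^D$. We write $U_i=V_i^\perp$, which has dimension $m$. The subspaces are drawn in one of two ways.

- **Null.** The $U_i$ are independent and uniform.
- **Planted.** A vector $u$ is drawn uniformly subject to $u_D\ne0$. Given $u$, the $U_i$ are independent and uniform among the $m$-dimensional subspaces containing $u$.

In the planted case every $V_i$ lies in $u^\perp$, which is the graph of a linear function. So the input is a valid instance.

Theorem 4.1 follows from two lemmas, proved in Sections 5 and 6.

**Lemma 4.3 (Short Hypotheses Do Not Fit Null Inputs).** *Let $0<\eta\le1/4$, and let $\mathcal H$ be a fixed set of hypotheses with $\log|\mathcal H|\le\frac{kD}{72}\log\frac{qk}\eta$. With probability $1-o(1)$ over a null input, no $h\in\mathcal H$ has $\mathrm{err}(h,V_i)\le\eta-q^{-m}$ for more than $k/2$ indices $i$.*

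**Lemma 4.4 (Indistinguishability).** *Consider a blackboard or continual algorithm of cost at most $b^2\log q$ that ends by accepting or rejecting. Its acceptance probabilities on null and planted inputs differ by $o(1)$.*

*Proof of Theorem 4.1.* Put
$$\ell=\lfloor b^2/(4D)\rfloor=\Theta(d),\qquad\alpha_0=\max\{\alpha,q^{-\ell/4}\},\qquad\eta=12\alpha_0.$$
For large $d$ we have $q^{-m}\le\alpha_0\le1/50$. For small $c$, the learner's cost is at most $\frac12b^2\log q$. Suppose that its output length is at most $\frac{kD}{72}\log\frac{qk}\eta$. We construct a test that contradicts Lemma 4.4.

> **The test**
>
> 1. Run the learner to obtain $h$. Independently, pick a uniform index $I\in\{1,\dots,k\}$.
> 2. Draw $z_1,\dots,z_\ell$ independently and uniformly from $V_I$. Party $I$ writes these on the board, or they are stored from stage $I$ onward.
> 3. Let $\hat e$ be the fraction of nonzero $\lambda\in\mathbb F^\ell$ with $\sum_j\lambda_jz_j\notin\Gamma_h$. Accept if $\hat e\le10\alpha_0$.

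Step 2 takes at most $2\ell D\log q\le\frac12b^2\log q$ bits, so Lemma 4.4 applies to the test.

Condition on the input, on $h$ and on $I$. Each combination $\sum_j\lambda_jz_j$ is uniform in $V_I$, and two of them are independent unless their coefficient vectors are proportional. So $\hat e$ has mean $\mathrm{err}(h,V_I)$ and variance at most $(q-1)/(q^\ell-1)\le q^{1-\ell}$.

On a planted input, $\mathrm{err}(h)\le\alpha_0$ with probability at least $2/3$. In that case Markov's inequality, over $I$ and the $z_j$, shows that the test accepts with probability at least $9/10$. The acceptance probability is therefore at least $3/5$.

On a null input, fix the learner's coins and apply Lemma 4.3 to its set of possible outputs. With probability $1-o(1)$, at most half of the indices satisfy $\mathrm{err}(h,V_i)\le11\alpha_0$. If $I$ is any other index, Chebyshev's inequality bounds the acceptance probability by $q^{1-\ell}/\alpha_0^2\le q^{1-\ell/2}$. So the test accepts with probability at most $1/2+o(1)$, a contradiction.

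The output length thus exceeds
$$\frac{kD}{72}\log\frac{qk}{12\alpha_0}\ \ge\ \frac{kD}{144}\log\frac{qk}{\alpha_0},$$
where we used $qk/\alpha_0\ge144$. If $\alpha_0>\alpha$, this is at least $\frac{D\ell}{288}\log q$. For small $c$ that exceeds the cost, which is impossible. Hence $\alpha_0=\alpha$, and the theorem follows. ∎

## 5 Fitting Unrelated Subspaces

The proof of Lemma 4.3 uses a deterministic claim: one function can be accurate on many pairwise transversal subspaces only if they are small.

**Claim 5.1.** *Let $0<\eta\le1/4$, $k\ge2$ and $g>k/2$. Let $R_1,\dots,R_g$ be subspaces of $\mathbb F^D$ with $R_i\cap R_j=\{0\}$ for $i\ne j$. If $\mathrm{err}(h,R_i^\perp)\le\eta$ for all $i$, then*
$$\sum_{i=1}^g\dim R_i\cdot\log q\ \ge\ S_0:=\frac k{18}\log\frac{qk}\eta.$$

We first show how the claim implies the lemma.

*Proof of Lemma 4.3.* Fix $h$ and let $f$ be the indicator of $\Gamma_h$. Call $u$ *heavy* if $|\hat f(u)|\ge q^{-2m}$. By Parseval's identity, there are at most $q^{4m}$ heavy vectors. Let $R_i(h)$ be the span of the heavy vectors in $U_i$. By (2),
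$$\big|\mathrm{err}(h,V_i)-\mathrm{err}(h,R_i(h)^\perp)\big|\le\sum_{u\in U_i\setminus R_i(h)}|\hat f(u)|\le q^{-m}.\tag{3}$$

Let $a=\lceil S_0/\log q\rceil$. Suppose that $\sum_i\dim R_i(h)\ge a$. Then there are $a$ pairs $(i,u)$, with $u$ heavy and $u\in U_i$, such that the vectors paired with any one index are linearly independent. There are at most $(kq^{4m})^a$ candidate lists of pairs. By (1) and the independence of the $U_i$, each occurs with probability at most $q^{a(m-D)}$. Since $kq^{5m}\le q^{61b}\le q^{D/2}$,
$$\Pr\Big[\sum_i\dim R_i(h)\ge a\Big]\le q^{-aD/2}\le2^{-S_0D/2}.$$
We have $|\mathcal H|\le2^{S_0D/4}$ and $S_0\ge4/9$. So with probability $1-o(1)$, this event occurs for no $h\in\mathcal H$.

Also, the $U_i$ have pairwise trivial intersections except with probability $k^2q^{2m-D}=o(1)$. The same is then true of the $R_i(h)$, for every $h$.

Suppose that both conclusions hold, and that some $h\in\mathcal H$ has $\mathrm{err}(h,V_i)\le\eta-q^{-m}$ for more than $k/2$ indices. By (3), Claim 5.1 applies to the corresponding $R_i(h)$. It gives $\sum_i\dim R_i(h)\ge a$, a contradiction. ∎

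*Proof of Claim 5.1.* Let $Y_i=R_i^\perp$, and let $\sigma_i=q^{-\dim R_i}$ be its density in $\mathbb F^D$. We must bound $S=\sum_i\log(1/\sigma_i)$ from below. For $i\ne j$ we have $Y_i+Y_j=\mathbb F^D$. Hence $Y_i$ meets every coset of $Y_j$ in a set of density exactly $\sigma_i\sigma_j$.

First consider the functions $\psi_i=\mathbf 1_{Y_i}/\sigma_i-1$. They are pairwise orthogonal under the uniform measure, and $\mathbb E\psi_i^2\le1/\sigma_i$. The indicator $f$ of $\Gamma_h$ satisfies $\mathbb Ef^2=1/q$ and
$$\mathbb E[f\psi_i]\ge1-\eta-1/q\ge1/4.$$
In particular $\psi_i\ne0$, so $\sigma_i\le1/2$. Bessel's inequality gives $\sum_i\sigma_i\le16/q$. Using the concavity of the logarithm for the second bound, we get
$$S\ge g\qquad\text{and}\qquad S\ge g\log(gq/16).\tag{4}$$

Next let $e=(0,\dots,0,1)$. The points $z$ and $z-e$ cannot both lie in $\Gamma_h$. So every $z\in Y_i\cap(Y_j+e)$ has $z\in Y_i\setminus\Gamma_h$ or $z-e\in Y_j\setminus\Gamma_h$. This gives $\sigma_i\sigma_j\le\eta(\sigma_i+\sigma_j)$, and hence $\min\{\sigma_i,\sigma_j\}\le2\eta$. Thus at most one index has $\sigma_i>2\eta$. Since $g\ge2$,
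$$S\ge\frac g2\log\frac1{2\eta}.\tag{5}$$

Finally, $k<2g$ implies $\log\frac{qk}\eta\le\log\frac{gq}{16}+\log\frac1{2\eta}+6$. Multiplying by $g$ and using (4) and (5) gives $g\log\frac{qk}\eta\le9S$. As $g>k/2$, the claim follows. ∎

## 6 Indistinguishability of Planted and Null Inputs

We prove Lemma 4.4 separately in the two models. By averaging over the coins, it suffices to treat deterministic algorithms.

### 6.1 Blackboard Algorithms

**Outline.** We consider inputs with a planted subspace of dimension $j$, for various $j$. The acceptance probability turns out to be close to a polynomial of low degree in $q^j$. Such a polynomial, being bounded at many large powers of $q$, can barely change between $q^0$ and $q^1$.

It is convenient to give party $i$ a matrix $X_i\in\mathbb F^{n\times D}$. It takes $V_i$ to be the row space $\mathrm{row}(X_i)$ if this has dimension $n$, and a fixed $n$-dimensional subspace otherwise. Let $\Phi(X_1,\dots,X_k)\in\{0,1\}$ indicate acceptance. Each transcript corresponds to a product set of inputs. So $\Phi$ is a sum of at most $q^{b^2}$ *rectangles*, that is, functions $\prod_if_i(X_i)$ with each $f_i$ taking values in $\{0,1\}$.

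For a subspace $T\subseteq\mathbb F^D$, let $\mathbb E_T$ denote expectation when all rows of all the matrices are independent and uniform in $T^\perp$. Group the Fourier coefficients of $\Phi$ by their joint row space:
$$W_\Phi(R)=\sum_{\mathrm{row}(Y_1)+\dots+\mathrm{row}(Y_k)=R}\hat\Phi(Y_1,\dots,Y_k).$$
By (2),
$$\mathbb E_T\Phi=\sum_{R\subseteq T}W_\Phi(R).\tag{6}$$

**Claim 6.1.** *For every rectangle $\Psi=\prod_if_i(X_i)$ and every $r\ge0$,*
$$\sum_{\dim R=r}|W_\Psi(R)|\le\big(kq^{D-m/2}\big)^r.$$

*Proof.* For subspaces $R'\subseteq R''$, put
$$g_i(R',R'')=\sum_{Y:\ R'+\mathrm{row}(Y)=R''}\hat f_i(Y).$$
Classifying the tuples $(Y_1,\dots,Y_k)$ by the partial sums of their row spaces gives
$$W_\Psi(R)=\sum_{\{0\}=R_0\subseteq R_1\subseteq\dots\subseteq R_k=R}\ \prod_{i=1}^kg_i(R_{i-1},R_i).\tag{7}$$

Fix $R'$ and restrict $f_i$ to the matrices whose rows lie in $R'^\perp$. The characters of this group are indexed by classes $\bar Y\in(\mathbb F^D/R')^n$. The Fourier coefficient of the restriction at $\bar Y$ is $\sum_{Y\in\bar Y}\hat f_i(Y)$, and the squared moduli of these coefficients sum to at most $1$.

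The space $R'+\mathrm{row}(Y)$ depends only on $\bar Y$, and its dimension is $\dim R'+\operatorname{rank}\bar Y$. A matrix of rank $a$ factors through $\mathbb F^a$, so at most $q^{a(n+D)}$ classes have rank $a$. By the triangle inequality and Cauchy–Schwarz,
$$\sum_{R''\supseteq R':\ \dim R''=\dim R'+a}|g_i(R',R'')|\le q^{a(n+D)/2}=q^{a(D-m/2)}.\tag{8}$$

Now take absolute values in (7) and sum over $R$ of dimension $r$. Fix the increments $a_i=\dim R_i-\dim R_{i-1}$, which sum to $r$. Summing over $R_k$, then $R_{k-1}$, and so on, and applying (8) each time, gives at most $q^{r(D-m/2)}$. There are at most $k^r$ sequences of increments. ∎

**Claim 6.2.** *Let $P$ be a polynomial of degree at most $b$ with $|P(q^j)|\le2$ for $j=2b,\dots,3b$. Then $|P(q)-P(1)|\le4(b+1)(3/4)^b$.*

*Proof.* Let $Q(z)=P(q^{2b}z)$, and interpolate $Q$ at $1,q,\dots,q^b$. The absolute values of the coefficients of the $i$th Lagrange polynomial sum to at most
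$$\prod_{j\ne i}\frac{1+q^j}{|q^i-q^j|}\le3^b.$$
So the absolute values of the coefficients of $Q$ sum to at most $2(b+1)3^b$. The constant term cancels in $Q(q^{1-2b})-Q(q^{-2b})$. This difference therefore has modulus at most $2(b+1)3^bq^{1-2b}$, and $q\ge2$ gives the claim. ∎

*Proof of Lemma 4.4 for blackboard algorithms.* Let $Z$ be either $\mathbb F^D$ or the hyperplane $\{u:u_D=0\}$, and let $D'=\dim Z$. Let $p(j)\in[0,1]$ be the average of $\mathbb E_T\Phi$ over the $j$-dimensional subspaces $T\subseteq Z$. By (1) and (6),
$$p(j)=\sum_{r=0}^{D'}C_r\,\pi_r(q^j),\qquad C_r=\sum_{R\subseteq Z,\ \dim R=r}W_\Phi(R),\qquad\pi_r(z)=\prod_{i=0}^{r-1}\frac{z-q^i}{q^{D'}-q^i}.$$
For $j\le3b$, Claim 6.1 and (1) give
$$|C_r\,\pi_r(q^j)|\le q^{b^2}\big(kq^{j+1-m/2}\big)^r\le q^{b^2-br}.$$

Let $P=\sum_{r\le b}C_r\pi_r$. For $j\le3b$, the omitted terms contribute at most $2q^{-b}\le1$, so $|P(q^j)|\le2$. They vanish at $1$ and at $q$, so $P(1)=p(0)$ and $P(q)=p(1)$. Claim 6.2 now shows that $|p(1)-p(0)|=o(1)$, for both choices of $Z$.

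Here $p(0)$ is the acceptance probability on uniform matrices. The quantity $p(1)$ is the acceptance probability when the rows are uniform in $u^\perp$, for a uniform nonzero $u\in Z$. A uniform nonzero vector of $\mathbb F^D$ has $u_D=0$ with some probability $\theta<1/2$. So the acceptance probability conditioned on $u_D\ne0$ is
$$\frac{(p(0)\pm o(1))-\theta\,(p(0)\pm o(1))}{1-\theta}=p(0)\pm o(1).$$

Finally, whether the rows are drawn from $\mathbb F^D$ or from $u^\perp$, all $k$ matrices have rank $n$ except with probability $kq^{1-m}=o(1)$. Conditioned on this event, their row spaces have exactly the null or the planted distribution, respectively. ∎

### 6.2 Continual Algorithms

**Outline.** For each state, we track how much it favors each candidate for the planted vector, and we discard candidates that are favored too much. A moment bound shows that little probability is discarded. What remains is a bounded function, so its average over a fresh random subspace is close to its overall average.

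Let $\Omega=\mathbb F^D\setminus\{0\}$. For a function $\varphi$ on $\Omega$, write $A\varphi$ for its average over $\Omega$, and $A_U\varphi$ for its average over $U\setminus\{0\}$. For a random variable $X$, write $\|X\|_a=(\mathbb E|X|^a)^{1/a}$.

**Claim 6.3.** *Let $\varphi:\Omega\to[0,\Lambda]$, and let $U$ be a uniform $m$-dimensional subspace. For every integer $1\le a\le m$,*
$$\|A_U\varphi\|_a\le A\varphi+\Lambda q^{a-m}.$$
*Moreover, $\mathbb E|A_U\varphi-A\varphi|\le2\Lambda q^{1-m/2}$.*

*Proof.* We have $\mathbb E(A_U\varphi)^a=\mathbb E\prod_{j\le a}\varphi(u_j)$, where the $u_j$ are independent and uniform in $U\setminus\{0\}$ given $U$. Condition on $u_1,\dots,u_{j-1}$, and let $K$ be their span. Then $U$ is uniform among the $m$-dimensional subspaces containing $K$. So $u_j\in K$ with probability at most $q^{a-m}$, and $u_j$ takes each value outside $K$ with probability
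$$\frac{q^m-|K|}{(q^m-1)(q^D-|K|)}\le\frac1{|\Omega|}.$$
The conditional expectation of $\varphi(u_j)$ is thus at most $A\varphi+\Lambda q^{a-m}$, which proves the first bound.

For the second, note that $\mathbb EA_U\varphi=A\varphi$. The case $a=2$ then bounds the variance of $A_U\varphi$ by $3\Lambda^2q^{2-m}$. ∎

*Proof of Lemma 4.4 for continual algorithms.* Let $v_i$ be the state after stage $i$, where $v_0$ is fixed. All expectations and norms below refer to the null distribution. Let $Q_i(v)$ be the null probability that $v_i=v$. Put
$$\Lambda=4q^{2b},\qquad\rho=\frac{q^m-1}{q^D-1}.$$
Given the planted vector $u$, the law of $U_i$ has density $\mathbf 1[u\in U_i]/\rho$ with respect to its null law.

Let $L_0(v_0,\cdot)=M_0(v_0,\cdot)$ be the density of the planted vector with respect to the uniform law on $\Omega$. It is at most $2$. For $i\ge1$ and $Q_i(v)>0$, define
$$M_i(v,u)=\mathbb E\Big[L_{i-1}(v_{i-1},u)\,\frac{\mathbf 1[u\in U_i]}\rho\ \Big|\ v_i=v\Big],\qquad L_i(v,u)=M_i(v,u)\,\mathbf 1[M_i(v,u)\le\Lambda].$$
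By induction on $i$, the quantity $Q_i(v)L_i(v,u)/|\Omega|$ is at most the probability, on a planted input, that the planted vector is $u$ and $v_i=v$. Put $\lambda_i=AL_i(v_i,\cdot)$. Summing over $u$ shows that the statistical distance between the null and planted laws of $v_k$ is at most $\mathbb E|\lambda_k-1|$. We bound this quantity in three steps.

Each step uses the following consequence of the definition of $M_i$. For every fixed set $H\subseteq\Omega$,
$$A\big(M_i(v_i,\cdot)\mathbf 1_H\big)=\mathbb E\Big[A_{U_i}\big(L_{i-1}(v_{i-1},\cdot)\mathbf 1_H\big)\ \Big|\ v_i\Big].\tag{9}$$

*Step 1: the mass of a fixed set.* Let $J_i$ denote the left side of (9). The subspace $U_i$ is independent of $v_{i-1}$, and $L_{i-1}\le\min\{M_{i-1},\Lambda\}$. So Jensen's inequality, Claim 6.3 and Minkowski's inequality give $\|J_i\|_b\le\|J_{i-1}\|_b+\Lambda q^{b-m}$. Since $k\Lambda q^{b-m}\le4q^{-8b}$, for every $i\le k$ we have
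$$\|J_i\|_b\le\frac{2|H|}{|\Omega|}+4q^{-8b}.\tag{10}$$

*Step 2: the discarded mass.* Fix a stage $i$ and a state $v$. Let $H=\{u:M_i(v,u)>\Lambda\}$, and let $\delta=A(M_i(v,\cdot)\mathbf 1_H)$ be the mass discarded at $v$. Note that $|H|/|\Omega|\le\delta/\Lambda$.

Suppose that $Q_i(v)\ge q^{-2b^2}$. For this fixed $H$ we have $Q_i(v)\delta^b\le\|J_i\|_b^b$, so (10) gives
$$\delta\le q^{2b}\Big(\frac{2\delta}\Lambda+4q^{-8b}\Big)=\frac\delta2+4q^{-6b}.$$
Hence $\delta\le8q^{-6b}$.

There are at most $q^{b^2}$ states, so the remaining states have total null probability at most $q^{-b^2}$. At each of them $\delta\le\Lambda$, by (9). The expected mass discarded in one stage is therefore at most $8q^{-6b}+4q^{2b-b^2}$.

*Step 3: the total mass.* Apply (9) with $H=\Omega$. Jensen's inequality and the second part of Claim 6.3 give
$$\mathbb E|AM_i(v_i,\cdot)-1|\le\mathbb E|\lambda_{i-1}-1|+8q^{1-4b}.$$
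The difference $AM_i(v_i,\cdot)-\lambda_i$ is the discarded mass, and $\lambda_0=1$. Summing over the $k\le q^b$ stages, we obtain
$$\mathbb E|\lambda_k-1|\le q^b\big(8q^{1-4b}+8q^{-6b}+4q^{2b-b^2}\big)=o(1).\qquad∎$$
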